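# Stochastic Newton algorithms for high-dimensional logistic regression with Gaussian covariates: exact learning curves and optimal weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid stochastic Newton algorithm of Bercu, Fredes and Gbaguidi, and its relatives, for logistic regression with Gaussian covariates and bounded signal, when the sample size $n$ is proportional to the dimension $d$. For a suitably scaled initial matrix, the error has a deterministic limit given by an explicit system of transport equations. We then identify the best weights. Under a Gaussian prior, or for a fixed parameter of known norm in the isotropic case, the moment-matching weights of assumed-density filtering minimize the limiting mean squared prediction error. This holds among all stable one-pass recursions that update finitely many vectors and matrices by smooth rank-one rules. The optimal error solves a scalar integral equation, and the algorithm's own covariance matrix estimates it consistently. Finally, for standard covariates and the identity as initial matrix, both the Newton algorithm and the online Newton step explode at a ratio $n/d<1$, whereas every strict hybrid stays bounded at all such ratios.

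**MSC:** 62L20, 62J12, 60B20, 49M15.

**Keywords:** stochastic Newton algorithm; logistic regression; high-dimensional limit; assumed-density filter; random matrices.

## 1. Introduction

Let $(\Phi_n,Y_n)$ be independent copies of a pair $(\Phi,Y)$ in $\mathbb R^d\times\{0,1\}$ such that
$$
\mathbb P(Y=y\mid\Phi)=\pi_y(\theta^T\Phi),\qquad \pi_1(v)=\pi(v)=\frac{e^v}{1+e^v},\qquad \pi_0=1-\pi .
$$
The unknown parameter $\theta$ solves
$$
\min_{h\in\mathbb R^d}G(h),\qquad G(h)=\mathbb E\big[\log(1+e^{h^T\Phi})-Yh^T\Phi\big]. \tag{$\mathcal P$}
$$
At $\theta$, the Hessian matrix can be written in two ways,
$$
\nabla^2G(\theta)=\mathbb E\big[\pi'(\theta^T\Phi)\Phi\Phi^T\big]=\mathbb E\big[(Y-\pi(\theta^T\Phi))^2\Phi\Phi^T\big]. \tag{1.1}
$$
Bercu, Fredes and Gbaguidi [2] combine the two expressions, with weights $\alpha$ and $\beta$, in a hybrid stochastic Newton algorithm. The choice $\beta=0$ gives the usual stochastic Newton algorithm, and $\alpha=0$ gives the online Newton step [13] without projection.

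For fixed $d$, the central limit theorem of [2] is the same for all weights with $\alpha+\beta=1$ and $\beta>0$. Yet in the experiments of [2] the weights are tuned to the dimension, and for $d=100$ and $d=200$ an intermediate choice beats both extremes. This raises two questions. What is the error of such an algorithm in high dimension? Which weights are best?

Convergence theorems for stochastic Newton algorithms [2, 3, 4, 10, 12] concern a regime in which $\theta$ is estimated consistently; see also [15] for one-pass Bayesian updates. When $n/d$ stays bounded, consistency fails, and even maximum likelihood needs a different theory [20].

Exact limits in that regime are known for stochastic gradient descent [1, 7], for adaptive scalar step sizes [8] and for momentum [11]. These algorithms do not learn a $d\times d$ matrix. A Newton algorithm does, and its matrix is correlated with the iterate. To our knowledge, no such limit has been proved for it in a nonlinear model.

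Optimality results also exist for first-order methods. Kinouchi and Caticha [14] derived the best one-pass rule for the perceptron by the methods of statistical physics. Celentano, Montanari and Wu [6] found the best multi-pass first-order method, and Montanari and Wu [17] gave a proof by orthogonalization. The algorithm that turns out to be optimal below is not new. It is the Gaussian assumed-density filter, studied as a learning rule by Opper [18] and by Solla and Winther [19].

Our contributions are as follows. All of them assume Gaussian covariates.

- We obtain the exact learning curve of every Newton-type algorithm with smooth gains and a suitably scaled initial matrix (Theorem 3.1). We use resolvents as state variables, as in [7], except that our matrix is random and evolves. Describing rank-one updates by a transport equation goes back to Marchenko and Pastur [16].
- Our main result is that the correctly initialized assumed-density filter is asymptotically optimal in a large class of one-pass second-order methods (Theorem 3.2). The excess error of a competitor equals its squared distance to the filter.
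- We compute the optimal curve, and show that no fixed pair $(\alpha,\beta)$ reproduces it (Theorem 3.3).
- We prove that, for $n<d$ and a diffuse initialization, the hybrid algorithm has a stability property that both of its parents lack (Theorem 3.4).

Section 2 describes the algorithms and the assumptions. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2. Stochastic Newton algorithms in high dimension

Throughout, $\Phi\sim\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite, $d\to\infty$, and $t=n/d$ is the rescaled time. Norms are Euclidean or operator norms.

A *Newton-type algorithm* starts from a deterministic vector $\widehat\theta_0$ and a deterministic positive definite matrix $S_0$, and iterates
$$
\widehat\theta_{n+1}=\widehat\theta_n+\kappa\,S_n^{-1}\Phi_{n+1},\qquad
S_{n+1}^{-1}=S_n^{-1}-\chi\,S_n^{-1}\Phi_{n+1}\Phi_{n+1}^TS_n^{-1}. \tag{2.1}
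$$
The gains $\kappa$ and $\chi$ are fixed functions of
$$
t=n/d,\qquad y=Y_{n+1},\qquad u=\Phi_{n+1}^T\widehat\theta_n,\qquad \ell=\Phi_{n+1}^TS_n^{-1}\Phi_{n+1}.
$$
We require $\chi\ge0$ and $\ell\chi<1$. We also require both gains to be bounded and $C^2$ in $(t,u,\ell)$, with bounded first and second derivatives.

The hybrid algorithm of [2], with $\alpha,\beta\ge0$, corresponds to
$$
\kappa=\frac{y-\pi(u)}{1+c\ell},\qquad \chi=\frac{c}{1+c\ell},\qquad c=\alpha\,\pi'(u)+\beta\,(y-\pi(u))^2 . \tag{2.2}
$$
These gains are regular because $|\pi_y^{(k)}|\le C_k\pi_y$, and hence $|\partial_u^kc|\le C_kc$. Stochastic gradient descent corresponds to $\chi=0$.

The *assumed-density filter* uses the smoothed likelihood $Z_y(u,\ell)=\mathbb E[\pi_y(u+\sqrt\ell\,N)]$, where $N$ is standard normal. Its gains are
$$
\kappa^\star=\partial_u\log Z_y,\qquad \chi^\star=-\partial_u^2\log Z_y . \tag{2.3}
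$$
They are admissible by Lemma C.1. For this algorithm we write $(m_n,\Sigma_n)$ instead of $(\widehat\theta_n,S_n^{-1})$. The weight it gives to $\Phi_{n+1}\Phi_{n+1}^T$ in $\Sigma_{n+1}^{-1}$ is $c^\star=\chi^\star/(1-\ell\chi^\star)$. Since $Z_0+Z_1=1$,
$$
\sum_yZ_y\,\chi^\star=\sum_yZ_y\,(\kappa^\star)^2>0 . \tag{2.4}
$$
This is the counterpart of (1.1) for an iterate that stays away from $\theta$.

The recursion (2.1) is unchanged if $\Phi$, $h$ and $S$ are replaced by $\Gamma^{-1/2}\Phi$, $\Gamma^{1/2}h$ and $\Gamma^{-1/2}S\,\Gamma^{-1/2}$. **We make this change from now on**, so that $\Phi\sim\mathcal N(0,\mathbf I_d)$. Then $\|h-\theta\|^2$ is the mean squared error of the prediction $h^T\Phi$. We put
$$
P_n=d\,S_n^{-1}.
$$

The filter will be compared with a much larger class. A *one-pass second-order method* stores symmetric matrices $A_n^1,\dots,A_n^J$ and vectors $w_n^1,\dots,w_n^J$. The number $J$ is fixed and the initial values are deterministic. With $A_n^0=\mathbf I_d$, the updates are
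$$
\begin{aligned}
A^j_{n+1}&=A^j_n+\frac1d\sum_{i=0}^J\psi^{ij}\,A^i_n\Phi_{n+1}\Phi_{n+1}^TA^i_n,\\
w^j_{n+1}&=w^j_n+\frac1d\sum_{i=0}^JA^i_n\Big(\phi^{ij}\,\Phi_{n+1}+\sum_{l=1}^J\omega^{ijl}\,w^l_n\Big).
\end{aligned} \tag{2.5}
$$
The coefficients $\psi,\phi,\omega$ are functions of the label $Y_{n+1}$, the predictions $\Phi_{n+1}^Tw_n^l$ and the leverages $\Phi_{n+1}^TA_n^l\Phi_{n+1}/d$. These functions may be chosen afresh at each step, using the whole past. We impose two conditions.

- *Smoothness.* For a constant $L$, the coefficients are bounded by $L$, are $C^2$ in the predictions with derivatives bounded by $L$, and are $L$-Lipschitz in the leverages.
- *Stability.* For each $T$ there is $R$ such that, with probability tending to one, all stored matrices and vectors have norm at most $R$ for $n\le Td$.

An *output* $h_n$ of the method is a linear combination of the vectors $A_n^{i_1}\cdots A_n^{i_k}w_n^j$ with $k$ bounded. The coefficients of the combination are bounded but may be random.

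This class allows weighted Gram matrices and their regularized inverses, fixed preconditioners, momentum, averaging, and several interacting copies of (2.1). It does not allow revisiting observations or applying coordinatewise nonlinearities.

To state the assumptions, let $(s_i,\varphi_i)$ be the eigenvalues and orthonormal eigenvectors of $P_n$, and let $\Theta_n$ be the $d\times2$ matrix with columns $\theta$ and $\widehat\theta_n$. The *state* of (2.1) is the pair of measures
$$
\mu^d_n=\frac1d\sum_{i=1}^d\delta_{s_i},\qquad M^d_n=\sum_{i=1}^d\Theta_n^T\varphi_i\varphi_i^T\Theta_n\,\delta_{s_i}.
$$
The second one takes values in the positive semidefinite $2\times2$ matrices. The parameter $\theta$ may be random, independently of the covariates.

**Assumption 2.1.** With probability tending to one, $\|P_0\|$, $\|\theta\|$ and $\|\widehat\theta_0\|$ are at most a constant $L$. The initial state converges weakly, in probability, to a deterministic pair $(\mu_0,M_0)$.

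In the original coordinates, the choice $S_0=\mathbf I_d$ of [2] gives $P_0=d\,\Gamma$. The bound on $P_0$ then says that $\|\Gamma\|=O(1/d)$, a scaling in which $\|\Phi\|$ stays bounded in probability.

**Assumption 2.2.** The filter starts from $m_0=0$, and one of the following holds.

(a) The parameter $\theta$ is drawn from $\mathcal N(0,\Sigma_0)$, and $\|d\,\Sigma_0\|\le L$.

(b) The parameter $\theta$ is deterministic with $\|\theta\|=B>0$, and $\Sigma_0=B^2\mathbf I_d/d$. The competing method starts from null vectors and from multiples of $\mathbf I_d$.

## 3. Main results

To a state $(\mu,M)$ we associate, for small complex $\zeta$,
$$
p(\zeta)=\int\frac{s\,\mu(ds)}{1-\zeta s},\qquad W(\zeta)=\int\frac{M(ds)}{1-\zeta s},\qquad V(\zeta)=\frac{W(\zeta)-W(0)}{\zeta},\qquad\tau=p(0).
$$
Let $U=(v,u)^T\sim\mathcal N(0,W(0))$ and $e=(0,1)^T$. With the gains evaluated at $(t,y,u,\tau)$, define functions of $U$ by
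$$
(F_1,F_2,F_3)=\sum_{y=0}^1\pi_y(v)\,\frac{(\chi,\ \kappa,\ \kappa^2)}{1+\chi\,(p(\zeta)-\tau)} .
$$
The limiting system, read as an identity between power series in $\zeta$, is
$$
\partial_tp=-\mathbb E[F_1]\,\partial_\zeta p, \tag{3.1}
$$
$$
\begin{aligned}
\partial_tW={}&-\zeta\big(\mathbb E[F_1]\,\partial_\zeta V+V\,\mathbb E[\nabla^2F_1]\,V\big)\\
&+V\,\mathbb E[\nabla F_2]\,e^T+e\,\mathbb E[\nabla F_2]^TV+\frac{p-\tau}{\zeta}\,\mathbb E[F_3]\,ee^T .
\end{aligned} \tag{3.2}
$$

**Theorem 3.1.** *Consider a Newton-type algorithm under Assumption 2.1. It is stable. The system (3.1)–(3.2) has a unique continuous solution $(\mu_t,M_t)$ starting from $(\mu_0,M_0)$ whose supports and masses are bounded on bounded time intervals. The state at step $\lfloor td\rfloor$ converges to $(\mu_t,M_t)$ in probability, uniformly on bounded time intervals. In particular, in the same sense,*
$$
\|\widehat\theta_{\lfloor td\rfloor}-\theta\|^2\longrightarrow\mathcal E(t)=\mathbb E[(u-v)^2],\qquad G(\widehat\theta_{\lfloor td\rfloor})\longrightarrow\mathbb E[\log(1+e^u)-u\,\pi(v)],
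$$
*where $(v,u)^T\sim\mathcal N(0,W_t(0))$.*

*Proof.* See Appendix B. ∎

With the gains (2.2), this gives the learning curve of the hybrid algorithm for every $(\alpha,\beta)$. The next theorem finds the best algorithm without solving the system.

**Theorem 3.2.** *Suppose that Assumption 2.2 holds. Let $h_n$ be an output of a one-pass second-order method, run on the same data as the assumed-density filter. For every $T>0$, uniformly in $n\le Td$,*
$$
\|m_n-\theta\|^2=\operatorname{Tr}\Sigma_n+o_{\mathbb P}(1), \tag{3.3}
$$
$$
\|h_n-\theta\|^2=\|m_n-\theta\|^2+\|h_n-m_n\|^2+o_{\mathbb P}(1). \tag{3.4}
$$

*Proof.* See Appendix C. ∎

Thus one algorithm, with one matrix and $O(d^2)$ operations per step, is optimal at every ratio $n/d$. Storing more matrices, averaging, or tuning the weights along the way brings no gain. Under Assumption 2.2(a), the filter needs the prior but not the covariance $\Gamma$.

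We now compute the optimal error. For $0\le\ell\le B^2$, put
$$
K(\ell,p)=\mathbb E\left[\sum_{y=0}^1Z_y(u,\ell)\,\frac{c^\star(y,u,\ell)}{1+p\,c^\star(y,u,\ell)}\right],\qquad u\sim\mathcal N(0,B^2-\ell).
$$

**Theorem 3.3.** *Suppose that Assumption 2.2 holds, and that the spectral law of $d\,\Sigma_0$ converges to a law $\mu_0$ on $(0,\infty)$ with mean $B^2$.*

*(i) Both $\|m_{\lfloor td\rfloor}-\theta\|^2$ and $\operatorname{Tr}\Sigma_{\lfloor td\rfloor}$ converge in probability to $\tau(t)$, where $\tau$ is the unique continuous solution with values in $(0,B^2]$ of*
$$
\tau(t)=\int\frac{s\,\mu_0(ds)}{1+s\int_0^tK(\tau(r),\tau(t))\,dr}. \tag{3.5}
$$

*(ii) As $t\to\infty$, we have $t\,\tau(t)\to1/\mathbb E[\pi'(BN)]$.*

*(iii) Let $\mathcal E$ be the limiting error of a competing Newton-type algorithm that satisfies Assumption 2.1. Then $\mathcal E\ge\tau$. The inequality is strict on a dense open subset of $(0,\infty)$ for the hybrid gains (2.2), whatever $\alpha,\beta\ge0$. Under Assumption 2.2(b), the same is true for every algorithm with $\chi=0$.*

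*Proof.* See Appendix D. ∎

Each part has a statistical meaning. By (i), for a new covariate $\Phi$, the interval $\Phi^Tm_n\pm z\,(\Phi^T\Sigma_n\Phi)^{1/2}$ contains $\Phi^T\theta$ with limiting probability $\mathbb P(|N|\le z)$, even when $n<d$. Part (ii) recovers the Cramér–Rao value $\operatorname{Tr}[\nabla^2G(\theta)^{-1}]/n$. By (iii), learning a matrix helps even in the isotropic case, where the Hessian is a multiple of the identity up to a term of rank one.

Our last result concerns a diffuse initialization, which falls outside Assumption 2.1 because $P_0=d\,\mathbf I_d$.

**Theorem 3.4.** *Let $\Gamma=S_0=\mathbf I_d$, $\widehat\theta_0=0$ and $\|\theta\|\le B$. Run the hybrid algorithm with $\alpha+\beta=1$, and fix $t\in(0,1)$.*

*(i) If $\alpha>0$ and $\beta>0$, then*
$$
\max_{n\le td}\|\widehat\theta_n\|^2\le\frac{-\log(1-t)}{\min(\alpha,\beta)^2}+o_{\mathbb P}(1),
$$
*with equality when $\alpha=\beta$.*

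*(ii) If $\alpha\beta=0$ and $-\log(1-t)>1+2e^{B^2/2}$, then $\max_{n\le td}\|\widehat\theta_n\|\to\infty$ in probability.*

*Proof.* See Appendix E. ∎

## 4. Conclusion

For Gaussian covariates, the choice of weights in a stochastic Newton algorithm can be settled in high dimension. With a matched initialization, the moment-matching gains are optimal among all methods of the form (2.5). With a diffuse initialization, mixing the two expressions in (1.1) prevents an explosion that each one suffers alone.

Several questions remain open. We do not treat non-Gaussian covariates or fluctuations around the limit. Attaining the optimal curve requires the prior or the signal strength to be known. Theorem 3.4 says nothing about $n\ge d$.

## Appendix A. A stability estimate

A *configuration* $\mathcal C$ consists of symmetric matrices $A^0=\mathbf I_d,A^1,\dots,A^J$ and vectors $w^0,\dots,w^J$. Its *size* is the largest of their norms. The vector $w^0$ stands for the true parameter.

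Draw $x\sim\mathcal N(0,\mathbf I_d)$ and a label $y$ with law $\pi_y(x^Tw^0)$. Applying (2.5) and leaving $A^0,w^0$ unchanged gives a configuration $\mathcal C^+$.

A *word* of length $k\ge0$ is a product $H=A^{i_1}\cdots A^{i_k}$. An *observable* $O$ of length $|O|=k$ is one of the functions $\operatorname{Tr}H/d$ or $(w^i)^THw^j$. Its *drift* is
$$
\mathcal LO(\mathcal C)=d\,\mathbb E[O(\mathcal C^+)-O(\mathcal C)].
$$

**Lemma A.1.** *There is $C=C(J,L,R)$ with the following property. Let $\mathcal C$ and $\widetilde{\mathcal C}$ have dimension $d$ and size at most $R$, and let them be updated with the same smooth coefficient functions. Let $\Delta_l$ be the largest difference between their observables of length $l$. If $|O|=k\le d$, then*
$$
\big\|d\,(O(\mathcal C^+)-O(\mathcal C))\big\|_{L^2}\le C^{k+1}, \tag{A.1}
$$
$$
|\mathcal LO(\mathcal C)-\mathcal LO(\widetilde{\mathcal C})|\le(k+2)\sum_{l=0}^{k+2}C^{k+3-l}\Delta_l+\frac{C^{k+1}}{\sqrt d}. \tag{A.2}
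$$
*Without the bound on $w^0$, (A.1) holds with an extra factor $1+\|w^0\|^2$.*

The important feature of (A.2) is that the coefficients of the longest observables grow only linearly in $k$.

*Proof.* The constant $C$ may change from line to line.

*Expansion.* Let $O=(w^i)^TA^{i_1}\cdots A^{i_k}w^j$, and number its factors $0,\dots,k+1$. The increment of $O$ is a sum of at most $C^{k+2}$ terms. Each is obtained by replacing every factor in a nonempty subset by one summand of its increment in (2.5).

Leave aside for now the summands containing $\omega$. Let $f$ and $f+g$ be the first and last replaced positions, and let $\nu\le g+1$ be the number of replaced factors. After multiplication by $d$, the term reads
$$
\gamma\;q_1\cdots q_{\nu-1}\;\xi\,\xi' . \tag{A.3}
$$
Its factors are the following.

- The number $\gamma$ is a product of $\nu$ coefficients.
- Each $q_a=x^TH_ax/d$ comes from two consecutive replaced positions. The word $H_a$ consists of the letters between them and two more letters. These words have total length at most $2g$.
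- The form $\xi=(w^i)^TH'x$ has a word of length $f$, and $\xi'=x^TH''w^j$ has a word of length $k+1-f-g$. We set $\xi=1$ if $f=0$, and $\xi'=1$ if $f+g=k+1$.

For a trace observable the expansion is the same, with positions $1,\dots,k$ and with $x^TH''H'x/d$ in place of $\xi\xi'$.

A summand containing $\omega$, if it is the only replacement, gives a coefficient times an observable of length $k+1$. Otherwise the term carries an extra factor $1/d$, and its $L^2$ norm is at most $C^{k+1}/d$.

Now $|x^THx|\le\|H\|\|x\|^2$ and $\mathbb E(\|x\|^2/d)^a\le(1+2a/d)^a$ for integers $a$. Moreover $\xi$ and $\xi'$ are Gaussian or equal to $1$. Hölder's inequality gives (A.1). It also gives the last assertion, since $w^0$ occurs at most twice as a factor.

*Removal of the quadratic forms.* We have $\operatorname{Var}(x^THx/d)\le2\|H\|^2/d$. Replace the quadratic forms by their means one at a time, including the leverages inside $\gamma$. This changes the drift by at most $C^{k+1}/\sqrt d$.

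The expectation of (A.3) has become
$$
\bar q_1\cdots\bar q_{\nu-1}\;\mathbb E[F(X)\,\xi\xi'],\qquad X=(x^Tw^0,\dots,x^Tw^J),\qquad F=\sum_y\pi_y(X_0)\,\gamma .
$$
Here the $\bar q_a$ are trace observables. The function $F$, its first two derivatives in $X$, and its Lipschitz constant in the mean leverages are all bounded by $C^\nu$.

*Comparison.* Let $\mathsf X$ and $\widetilde{\mathsf X}$ be independent centered Gaussian vectors with covariances $\Lambda$ and $\widetilde\Lambda$. For a $C^2$ function $\mathsf F$ whose derivatives have polynomial growth, Gaussian integration by parts gives
$$
\mathbb E\mathsf F(\mathsf X)-\mathbb E\mathsf F(\widetilde{\mathsf X})=\frac12\sum_{a,b}(\Lambda-\widetilde\Lambda)_{ab}\int_0^1\mathbb E\,\partial_{ab}\mathsf F\big(\sqrt r\,\mathsf X+\sqrt{1-r}\,\widetilde{\mathsf X}\big)\,dr. \tag{A.4}
$$
Apply this to $\mathsf F=F(X)\xi\xi'$. It is linear in $\xi$ and in $\xi'$, so their variances do not occur among the entries $(\Lambda-\widetilde\Lambda)_{ab}$ that contribute. Four kinds of differences remain.

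1. *The covariance of $\xi$ and $\xi'$, or the trace $\operatorname{Tr}(H''H')/d$.* Its length is $l=k+1-g$, and it is multiplied by at most $C^{g+1}$. At most $(k+2)C^{g+1}$ terms have a given $g$.
2. *A covariance of $\xi$ with a coordinate of $X$.* Its length is $l=f$, and it is multiplied by at most $C^{k+2-f}$. At most $C^{k+2-f}$ terms have a given $f$. The case of $\xi'$ is symmetric.
3. *A trace $\bar q_a$ of length $l$.* It contains a run of $l-2$ unreplaced letters, which has at most $k+2$ possible locations. Only $k+4-l$ factors lie outside the run. So, for a given location, both the multiplier and the number of terms are at most $C^{k+4-l}$.
4. *A covariance within $X$, or a mean leverage.* Its length is at most one. Both the multiplier and the number of terms are at most $C^{k+2}$.

The terms with a single $\omega$ add at most $C\Delta_{k+1}+C^{k+2}(\Delta_0+\Delta_1)$. Summing and enlarging $C$ gives (A.2). ∎

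Enlarge $C$ so that $C\ge R$ and there are at most $C^{k+1}$ observables of length $k$. Put
$$
\varrho=\frac1{2C^2},\qquad \operatorname{dist}(\mathcal C,\widetilde{\mathcal C})=\sup_{l\ge0}\varrho^l\Delta_l .
$$
Below, $C_1$ denotes constants that depend only on $J,L,R,T$. For configurations of size at most $R$ and $|O|=k$, we have
$$
\varrho^k|O(\mathcal C)|\le R^22^{-k}. \tag{A.5}
$$
If also $k\le d$, then (A.2) gives
$$
\varrho^k|\mathcal LO(\mathcal C)-\mathcal LO(\widetilde{\mathcal C})|\le C_1(k+1)\operatorname{dist}(\mathcal C,\widetilde{\mathcal C})+C_1d^{-1/2}. \tag{A.6}
$$

Let $(\mathcal C_n)$ be a trajectory of (2.5) with $w^0=\theta$, and let $\sigma_R$ be the first step at which its size exceeds $R$. The process
$$
N^O_n=O(\mathcal C_n)-O(\mathcal C_0)-\frac1d\sum_{j<n}\mathcal LO(\mathcal C_j),
$$
stopped at $\sigma_R$, is a martingale. Doob's inequality and (A.1) yield
$$
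\mathbb E\Big[\sup_{|O|\le d}\ \max_{n\le\sigma_R\wedge Td}\varrho^{2|O|}|N_n^O|^2\Big]\le\frac{4T}d\sum_{k\ge0}C^{3k+3}\varrho^{2k}\le\frac{C_1}d . \tag{A.7}
$$

We also need a form of Osgood's uniqueness argument.

**Lemma A.2.** *Let $\eta_d\to0$ and $k_d\to\infty$. Let $\varepsilon_d:[0,T]\to[0,C_1]$ be measurable functions such that, for all $t\le T$ and all integers $0\le k\le k_d$,*
$$
\varepsilon_d(t)\le\eta_d+C_12^{-k}+C_1(k+1)\int_0^t\varepsilon_d(r)\,dr .
$$
*Then $\sup_{[0,T]}\varepsilon_d\to0$.*

*Proof.* Put $t_0=\log2/(2C_1)$. Suppose that $\int_0^a\varepsilon_d\to0$, which is true for $a=0$. For fixed $k$, Gronwall's lemma bounds the upper limit of $\sup_{[a,(a+t_0)\wedge T]}\varepsilon_d$ by $C_12^{-k}2^{(k+1)/2}$. Let $k\to\infty$, and then repeat the argument from $a+t_0$. ∎

Since the sequence $(\varepsilon_d)$ is arbitrary, the conclusion is uniform over all functions satisfying the hypothesis. It therefore holds in probability when $\eta_d\to0$ in probability.

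## Appendix B. Proof of Theorem 3.1

The recursion (2.1) is the case $J=1$, $A^1=P$, $w^1=\widehat\theta$ of (2.5):
$$
\widehat\theta^+=\widehat\theta+\frac\kappa d\,Px,\qquad P^+=P-\frac\chi d\,Pxx^TP .
$$
Its observables are the moments of the state.

*Stability.* Since $\chi\ge0$ and $\ell\chi<1$, we have $0\prec P_n\preceq P_0$. The drift of $\|\widehat\theta\|^2$ is
$$
2\,\mathbb E[\kappa\,\widehat\theta^TPx]+\frac1d\,\mathbb E[\kappa^2\|Px\|^2]\le C_0(1+\|\widehat\theta\|^2),
$$
where $C_0$ does not depend on $R$. By (A.7) and Gronwall's lemma, with probability tending to one,
$$
1+\|\widehat\theta_n\|^2\le(2+L^2)e^{C_0T}\qquad\text{for }n\le\sigma_R\wedge Td .
$$
For $R$ large enough, it follows that $\mathbb P(\sigma_R\le Td)\to0$.

*Computation of the drift.* Put $Q=(\mathbf I_d-\zeta P)^{-1}$, so that $p=\operatorname{Tr}(PQ)/d$ and $W=\Theta^TQ\Theta$. Let $q=x^TPQPx/d$ and $\xi=\Theta^TQPx$. The Sherman–Morrison formula gives
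$$
Q^+=Q-\frac{\zeta\chi}{d(1+\zeta\chi q)}\,QPxx^TPQ,\qquad Q^+Px=\frac{QPx}{1+\zeta\chi q}.
$$
Since $\operatorname{Tr}Q/d=1+\zeta p$ and $\Theta^+=\Theta+\kappa Pxe^T/d$, we obtain
$$
d(p^+-p)=-\frac{\chi}{1+\zeta\chi q}\,\frac{x^TP^2Q^2x}{d},
$$
$$
d(W^+-W)=\frac{-\zeta\chi\,\xi\xi^T+\kappa(\xi e^T+e\xi^T)+\kappa^2q\,ee^T}{1+\zeta\chi q}.
$$
In each coefficient of these power series, replace the quadratic forms by their means, at a cost $O(d^{-1/2})$. The means of $\ell$, $\zeta q$ and $x^TP^2Q^2x/d$ are $\tau$, $p-\tau$ and $\partial_\zeta p$.

With $U=\Theta^Tx$, we have $\mathbb E[\xi U^T]=V$ and $\mathbb E[\xi\xi^T]=\partial_\zeta V$. Gaussian integration by parts gives
$$
\mathbb E[F_2\,\xi]=V\,\mathbb E[\nabla F_2],\qquad \mathbb E[F_1\,\xi\xi^T]=\mathbb E[F_1]\,\partial_\zeta V+V\,\mathbb E[\nabla^2F_1]\,V .
$$
These are the terms of (3.1)–(3.2). Write that system coefficient by coefficient as $\dot O=\Psi_O(t,\mu,M)$. We have shown that, for each $O$, uniformly over configurations of size at most $R$ with $P\succeq0$,
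$$
\mathcal LO=\Psi_O+O(d^{-1/2}). \tag{B.1}
$$

*Uniqueness.* Let $\mathbb K_R$ be the set of states supported in $[0,R]$ for which the diagonal entries of $M([0,R])$ are at most $R^2$. It is weakly compact. By (A.5), $\operatorname{dist}$ defines its topology. Each $\Psi_O$ is continuous on $[0,T]\times\mathbb K_R$.

Every element of $\mathbb K_R$ is a limit of states of configurations as $d\to\infty$. Indeed, first approximate it by finitely supported measures. Then take $P$ diagonal, with multiplicities approximately proportional to $\mu$. For each atom $s$ of $M$, add two coordinates on which $P=s\mathbf I_2$ and $\Theta=M(\{s\})^{1/2}$, and let $\Theta$ vanish on the other coordinates.

Passing to the limit in (A.6) and (B.1) shows that $\varrho^{|O|}\Psi_O$ is $C_1(|O|+1)$-Lipschitz on $\mathbb K_R$. Consider two solutions with the same initial value. Use this Lipschitz bound for the observables of length at most $k$, and (A.5) for the others. The distance between the solutions then satisfies the hypothesis of Lemma A.2 with $\eta_d=0$, so it vanishes.

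*Existence and convergence.* By stability, (A.7) and (B.1), there are events of probability tending to one on which the state stays in $\mathbb K_R$, starts within $o(1)$ of $(\mu_0,M_0)$, and satisfies each integrated equation up to an error $o(1)$.

Choose one trajectory in each of these events. By the Arzelà–Ascoli theorem and a diagonal argument, every subsequence has a further subsequence that converges uniformly on $[0,T]$. Its limit solves the system. This proves existence, and uniqueness then gives convergence in probability. Finally, the error and the risk are continuous functions of $W(0)$. ∎

## Appendix C. Proof of Theorem 3.2

We first record the standard properties of the filter.

**Lemma C.1.** *The gains (2.3) and all their derivatives are bounded. Moreover $\chi^\star\ge0$, $\ell\chi^\star<1$ and $0\le c^\star\le1/4$.*

*Let $\widetilde\theta\sim\mathcal N(m,\Sigma)$, fix $x$, and draw $y$ with law $\pi_y(x^T\widetilde\theta)$. The conditional mean and covariance of $\widetilde\theta$ given $y$ are the updates $m^+$ and $\Sigma^+$ of the filter.*

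*Proof.* The first claim follows from $|\partial_u^kZ_y|\le C_kZ_y$ and $\partial_\ell Z_y=\frac12\partial_u^2Z_y$. The last claim follows by differentiating twice in $m$ the logarithm of
$$
Z_y(x^Tm,x^T\Sigma x)=\int\pi_y(x^Th)\,\mathcal N(m,\Sigma)(dh).
$$
In particular, for $\ell>0$, the conditional variance of $x^T\widetilde\theta$ is $\ell(1-\ell\chi^\star)$. Its negative log-density has second derivative in $[1/\ell,\,1/\ell+1/4]$. The Cramér–Rao and Brascamp–Lieb [5] inequalities therefore place this variance in $[(1/\ell+1/4)^{-1},\,\ell]$. This gives the bounds on $\chi^\star$ and $c^\star$, which extend to $\ell=0$ by continuity. ∎

Run the filter and the competitor together. They form a single method of type (2.5), numbered so that $A^1=d\,\Sigma$ and $w^1=m$. The stability argument of Appendix B uses only the bounds on the initial norms. Hence we may choose $R\ge1$ with $\mathbb P(\sigma_R\le Td)\to0$. We apply Appendix A with $3R$ in place of $R$.

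Put $\delta=w^0-m$. For a word $H$ of length $k$ and for $j\ge1$, call *defects of length $k$* the quantities
$$
D=\delta^THw^j\qquad\text{and}\qquad D=\delta^TH\delta-\operatorname{Tr}(H\Sigma).
$$
Each is a signed sum of at most five observables of length $k$ or $k+1$. Let $\varepsilon(\mathcal C)$ be the supremum of $\varrho^k|D|$ over all defects of all lengths. We shall prove that
$$
\max_{n\le Td}\varepsilon(\mathcal C_n)\longrightarrow0\quad\text{in probability}. \tag{C.1}
$$

Fix a configuration $\mathcal C$ of size at most $R$, together with the coefficient functions for the next step. Let $\widetilde{\mathcal C}$ be obtained by replacing $w^0$ with an independent vector $\widetilde\theta\sim\mathcal N(m,\Sigma)$. We use three facts.

First, every defect of $\widetilde{\mathcal C}$ is centered, with variance at most $2R^{2k+3}/d$. Summing over the defects gives
$$
\mathbb E[\varepsilon(\widetilde{\mathcal C})^2]\le C_1/d. \tag{C.2}
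$$

Second, every component of $\widetilde{\mathcal C}^+$ other than $\widetilde\theta$ is a function of $(x,y)$. By Lemma C.1, given $(x,y)$, the vector $\widetilde\theta-m^+$ is centered with covariance $\Sigma^+$. So the defects of $\widetilde{\mathcal C}^+$ are centered too, and
$$
\mathbb E[\mathcal LD(\widetilde{\mathcal C})]=0. \tag{C.3}
$$

Third, $\mathcal C$ and $\widetilde{\mathcal C}$ differ only in $w^0$. Write $w^0=m+\delta$ in each observable, and note that the transpose of a word is a word. This gives
$$
\operatorname{dist}(\mathcal C,\widetilde{\mathcal C})\le3\big(\varepsilon(\mathcal C)+\varepsilon(\widetilde{\mathcal C})\big). \tag{C.4}
$$

By (C.3), $\mathcal LD(\mathcal C)=\mathbb E[\mathcal LD(\mathcal C)-\mathcal LD(\widetilde{\mathcal C})]$. On the event $\|\widetilde\theta\|\le3R$, we bound this difference by (A.6), (C.4) and (C.2). The complementary event has probability $O(1/d)$, by Chebyshev's inequality. There we use the last assertion of Lemma A.1 and the Cauchy–Schwarz inequality. For every defect of length $k<d$, we obtain
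$$
\varrho^k|\mathcal LD(\mathcal C)|\le C_1(k+1)\big(\varepsilon(\mathcal C)+d^{-1/2}\big). \tag{C.5}
$$

The initial defects vanish in the limit. Under Assumption 2.2(a), this is (C.2). Under Assumption 2.2(b), every initial word is a multiple of $\mathbf I_d$, the stored vectors are null, and $\|\theta\|^2=\operatorname{Tr}\Sigma_0$. Thus $\varepsilon(\mathcal C_0)=0$.

Now work on the event $\sigma_R>Td$, and fix $k\le\log d$. For defects of length at most $k$, sum (C.5) along the trajectory and use (A.7). For longer defects, use (A.5). We find
$$
\varepsilon(\mathcal C_n)\le\eta_d+C_12^{-k}+\frac{C_1(k+1)}d\sum_{j<n}\varepsilon(\mathcal C_j),\qquad n\le Td,
$$
where $\eta_d$ does not depend on $k$ and tends to zero in probability. Lemma A.2 gives (C.1).

The empty word in (C.1) gives (3.3). The defects of the first kind give
$$
(\theta-m_n)^Tm_n=o_{\mathbb P}(1),\qquad(\theta-m_n)^Th_n=o_{\mathbb P}(1), \tag{C.6}
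$$
uniformly in $n\le Td$. Expanding $\|(h_n-m_n)-(\theta-m_n)\|^2$ proves (3.4). ∎

## Appendix D. Proof of Theorem 3.3

*(i)* The filter satisfies Assumption 2.1 with $M_0(ds)=\operatorname{diag}(s\,\mu_0(ds),0)$. Let $p(t,\zeta)$ be its limit from Theorem 3.1, and put $\tau(t)=p(t,0)$. Then $\operatorname{Tr}\Sigma_{\lfloor td\rfloor}\to\tau(t)$, the function $\tau$ is nonincreasing, and $\tau(0)=B^2$.

By (3.3) and (C.6), the limiting variables $u$ and $v-u$ are independent, with variances $B^2-\tau(t)$ and $\tau(t)$. Moreover, at $\ell=\tau$,
$$
\frac{\chi^\star}{1+\chi^\star(p-\tau)}=\frac{c^\star}{1+p\,c^\star}.
$$
Equation (3.1) therefore becomes
$$
\partial_tp=-K(\tau(t),p)\,\partial_\zeta p . \tag{D.1}
$$

Let $L$ bound the support of $\mu_0$. On the half-plane $\operatorname{Re}\zeta<1/L$, the function $p$ is holomorphic and has nonnegative real part. Both sides of the time-integrated form of (D.1) are thus holomorphic there. Hence (D.1) holds for all real $\zeta\le0$, where $p$ is $C^1$ in $(t,\zeta)$.

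Solve $\zeta'(r)=K(\tau(r),p(r,\zeta(r)))$ backwards from $\zeta(t)=\zeta\le0$. The solution stays nonpositive, and $p$ is constant along it. Consequently,
$$
p(t,\zeta)=p\Big(0,\ \zeta-\int_0^tK(\tau(r),p(t,\zeta))\,dr\Big). \tag{D.2}
$$
At $\zeta=0$, this is (3.5).

Since $K\le1/4$, every solution of (3.5) satisfies $\tau(t)\ge B^2/(1+Lt/4)$. For uniqueness, write (3.5) as
$$
1=\int\frac{s\,\mu_0(ds)}{p+s\int_0^tp\,K(\tau(r),p)\,dr}\qquad\text{at }p=\tau(t).
$$
The product $pK(\ell,p)$ is nondecreasing in $p$. So, for $t\le T$ and $B^2/(1+LT/4)\le p\le B^2$, the derivative of the right-hand side in $p$ is at most a negative constant. By Lemma C.1 and (A.4), $K$ is Lipschitz in $\ell$. Two solutions therefore satisfy
$$
|\tau-\widetilde\tau|(t)\le C\int_0^t|\tau-\widetilde\tau|(r)\,dr,
$$
and they coincide.

*(ii)* By (2.4), the continuous function $K$ is positive on $[0,B^2]^2$. Hence $I(t)=\int_0^tK(\tau(r),\tau(t))\,dr$ tends to infinity. Equation (3.5) then gives $\tau(t)\to0$ and $\tau(t)I(t)\to1$. By Cesàro's lemma, $I(t)/t\to K(0,0)=\mathbb E[\pi'(BN)]$.

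*(iii)* By (3.4), $\mathcal E-\tau$ is the limit of $\|\widehat\theta_n-m_n\|^2$. It is continuous and nonnegative. Suppose that it vanishes on an interval $[t_1,t_2]$ with $0<t_1<t_2$.

Put $P^\star=d\,\Sigma$. On that interval, the drift of $\|\widehat\theta-m\|^2$ equals
$$
\mathbb E[\kappa^2]\,\frac{\operatorname{Tr}P^2}d-2\,\mathbb E[\kappa\kappa^\star]\,\frac{\operatorname{Tr}(PP^\star)}d+\mathbb E[(\kappa^\star)^2]\,\frac{\operatorname{Tr}(P^\star)^2}d+o_{\mathbb P}(1). \tag{D.3}
$$
Here both gains are evaluated at the same $u\sim\mathcal N(0,B^2-\tau)$ and $y\sim Z_y(u,\tau)$, each with its own limiting leverage. By (3.5), $\tau<B^2$, so $u$ is nondegenerate.

It suffices to bound (D.3) below by a positive constant plus $o_{\mathbb P}(1)$. Indeed, (A.7) then contradicts the vanishing of $\mathcal E-\tau$ on the interval. Let $p_2(t)\ge\tau(t)^2$ be the limit of $\operatorname{Tr}(P^\star)^2/d$.

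*Hybrid gains.* Apply the Cauchy–Schwarz inequality to $\operatorname{Tr}(PP^\star)$, and minimize over $\operatorname{Tr}P^2$. This bounds (D.3) below by
$$
p_2\left(\mathbb E[(\kappa^\star)^2]-\frac{\mathbb E[\kappa\kappa^\star]^2}{\mathbb E[\kappa^2]}\right)+o_{\mathbb P}(1).
$$
The bracket is continuous in $t$. It is positive unless $\kappa^\star$ is proportional to $\kappa$ as a function of $(y,u)$. In that case
$$
\frac{Z_1}{Z_0}=-\frac{\kappa^\star|_{y=0}}{\kappa^\star|_{y=1}}=-\frac{\kappa|_{y=0}}{\kappa|_{y=1}},
$$
so $Z_1(u,\tau)=\mathcal R(e^u)$ for a rational function $\mathcal R$. A Gaussian convolution of a bounded function is entire, so $\mathcal R$ has no pole in $\mathbb C\setminus\{0\}$. It is bounded on $(0,\infty)$, so it has no pole at $0$ or $\infty$ either. Thus $\mathcal R$ is constant, which is impossible because $Z_1$ is strictly increasing in $u$.

*The case $\chi=0$ under Assumption 2.2(b).* Here $P=\lambda\mathbf I_d$, and (D.3) equals
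$$
\mathbb E[(\lambda\kappa-\tau\kappa^\star)^2]+(p_2-\tau^2)\,\mathbb E[(\kappa^\star)^2]+o_{\mathbb P}(1).
$$
It remains to show that $p_2(t)>\tau(t)^2$ for $t>0$. Otherwise the limiting spectral law of $P^\star$ is a point mass, and $1/p(t,\zeta)=1/\tau(t)-\zeta$. On the other hand, (D.2) reads
$$
\frac1{p(t,\zeta)}=\frac1{B^2}-\zeta+\int_0^tK(\tau(r),p(t,\zeta))\,dr .
$$
The integral would then be constant as $p(t,\zeta)$ ranges over $(0,\tau(t)]$. This is impossible, since $K$ is strictly decreasing in $p$. ∎

## Appendix E. Proof of Theorem 3.4

Fix $R$, and let $\sigma$ be the first step at which $\|\widehat\theta_n\|>R$. Let $\Pi_n$ be the orthogonal projection onto the orthogonal complement of $\Phi_1,\dots,\Phi_n$. We have
$$
S_n=\mathbf I_d+\sum_{k\le n}c_k\Phi_k\Phi_k^T,\qquad\widehat\theta_{n+1}-\widehat\theta_n=(Y_{n+1}-\pi(u_{n+1}))\,S_{n+1}^{-1}\Phi_{n+1},
$$
where $u_{n+1}=\Phi_{n+1}^T\widehat\theta_n$. It follows that $\Pi_n\widehat\theta_n=0$.

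Put $z=(y-\pi(u))/c$. Then
$$
|z|=\frac1{\alpha\,\pi_y(u)+\beta\,(1-\pi_y(u))}. \tag{E.1}
$$

With probability tending to one, uniformly in $n<\sigma\wedge\lfloor td\rfloor$, Gaussian and chi-squared tail bounds give
$$
|u_{n+1}|\le(\log d)^{2/3},\qquad\|\Phi_{n+1}\|^2\le2d,\qquad\|\Pi_n\Phi_{n+1}\|^2=(d-n)(1+o(1)).
$$
The least singular value of an $n\times d$ standard Gaussian matrix, $n\le d$, is at least $\sqrt d-\sqrt n-s$ with probability at least $1-e^{-s^2/2}$ [9, Theorem II.13]. So we may also assume that the nonzero eigenvalues of $\sum_{k\le n}\Phi_k\Phi_k^T$ exceed a fixed multiple of $d$.

On this event, $c_{n+1}\ge d^{-o(1)}$, $|z_{n+1}|\le d^{o(1)}$ and $\|S_n^{-1}-\Pi_n\|\le d^{-1+o(1)}$. Since $\kappa=z/(\ell+1/c)$, we get
$$
\widehat\theta_{n+1}=\widehat\theta_n+(1+o(1))\,\frac{z_{n+1}}{d-n}\,\Pi_n\Phi_{n+1}+O(d^{-3/2+o(1)}).
$$
The second term is orthogonal to $\widehat\theta_n$. Before $\sigma$, the conditional fourth moments of $z_{n+1}$ are bounded, because $|z|\le1+e^{|u|}$. Summing the squared increments and applying Doob's inequality gives, uniformly in $n\le\sigma\wedge td$,
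$$
\|\widehat\theta_n\|^2=E_n+o_{\mathbb P}(1),\qquad E_n=\sum_{j<n}\frac{\mathbb E[z_{j+1}^2\mid\mathcal F_j]}{d-j}. \tag{E.2}
$$
Here $\mathcal F_j$ is generated by $\theta$ and the first $j$ observations.

*(i)* By (E.1), $|z|\le1/\min(\alpha,\beta)$, with equality when $\alpha=\beta$. Choose $R^2>-\log(1-t)/\min(\alpha,\beta)^2$. Then (E.2) shows that $\sigma>td$ with probability tending to one, and the claim follows.

*(ii)* If $\alpha\beta=0$, the two possible values of $|z|$ are $1+e^u$ and $1+e^{-u}$. Each label has probability at least $(1+e^{|v|})^{-1}$, where $v=\theta^T\Phi_{j+1}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E[z_{j+1}^2\mid\mathcal F_j]\ge\mathbb E\Big[\frac{e^{2|u_{j+1}|}}{1+e^{|v|}}\Bigm|\mathcal F_j\Big]\ge\frac{\mathbb E[e^{|u_{j+1}|}\mid\mathcal F_j]^2}{\mathbb E[1+e^{|v|}\mid\mathcal F_j]}\ge\frac{\exp(\|\widehat\theta_j\|^2)}{1+2e^{B^2/2}} .
$$
The increments of $E_j$ are $O(1/d)$ before $\sigma$. Hence, on the event $\sigma>td$, (E.2) gives
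$$
e^{-E_j}-e^{-E_{j+1}}\ge\frac{1-o_{\mathbb P}(1)}{(1+2e^{B^2/2})(d-j)},
$$
uniformly in $j<\lfloor td\rfloor$. Summing yields $1+2e^{B^2/2}\ge-\log(1-t)-o_{\mathbb P}(1)$, which is incompatible with the assumption on $t$. Therefore $\mathbb P(\sigma>td)\to0$ for every $R$. ∎
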